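# Which Losses Let Linearized Ensembles Sample the Empirical Neural Tangent Kernel Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertainty of a trained neural network can be estimated by fitting its linearization many times from randomly perturbed weights. When the loss is strictly convex and attains its minimum, this ensemble is known to fluctuate like the posterior of a Gaussian process with the empirical Neural Tangent Kernel. Classification losses usually attain no minimum. We give a necessary and sufficient condition for a smooth convex loss, acting separately on each output, to produce these fluctuations on every dataset. The condition is an integral test, which polynomial tails pass and exponential tails fail. The same test governs gradient descent, stochastic gradient descent and their momentum variants. For multiclass cross-entropy, we show that the centered ensemble converges on every dataset. At full rank, its limit is a Gaussian process posterior plus an independent term with one degree of freedom for each margin that is not a support margin. Under gradient descent, the limit is Gaussian only when this term is absent.

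## 1 Introduction

Linearizing a trained neural network in its parameters makes uncertainty quantification much cheaper. Wilson et al. (2025) use this idea in Neural Uncertainty Quantification by Linearized Sampling (NUQLS). The method adds Gaussian noise to the trained weights, refits the linearized network by (stochastic) gradient descent, and repeats. Their Theorem 3.2 shows that training erases the noise in the row space of the Jacobian and preserves the rest. The ensemble therefore has the covariance of a noise-free Gaussian process (GP) posterior whose kernel is the empirical Neural Tangent Kernel (NTK).

That theorem assumes a Jacobian of full row rank. For gradient descent (GD), it needs a strictly convex loss whose minimum is attained. For stochastic gradient descent (SGD), it needs strong convexity and interpolation. Cross-entropy is excluded, as is momentum, although both are used in practice. Wilson et al. leave open the extension to other losses and optimizers, and the law of the ensemble when there is no minimizer. The later analysis of Plenk et al. (2026) handles cross-entropy by restoring a minimizer through regularization or soft labels. We treat the unmodified loss.

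**Contributions.**

1. Theorem 3.2 characterizes the smooth convex coordinatewise losses for which NUQLS always has the NTK-GP fluctuations. It does so both at full rank and at arbitrary rank, and it covers GD and SGD with heavy-ball or Nesterov momentum.
2. Proposition 3.3 gives a sufficient condition for losses that couple the outputs.
3. Theorem 3.5 describes the limit under cross-entropy. It identifies the directions of excess variance, bounds the covariance between two explicit GP posteriors, and decides when the limit is Gaussian.

**Remark 1.1 (Centering).** Without a minimizer, every member of the ensemble diverges. We study the ensemble after subtracting its mean, which leaves the variance of the outputs unchanged.

**Notation.** The network is $f(\theta,x)\in\mathbb R^c$, with trained weights $\hat\theta\in\mathbb R^p$ and training data $(x_i,y_i)_{i=1}^n$. Its Jacobian at $\hat\theta$ is $J(x)\in\mathbb R^{c\times p}$. Stacking the $J(x_i)$ gives $J\in\mathbb R^{nc\times p}$, and $P=J^\dagger J$ projects onto the row space of $J$. Throughout, each $\ell(\cdot,y)$ is convex and nonnegative, with Lipschitz gradient.

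## 2 Background

**Linearized Networks.** The linearized network and its training objective are
$$\tilde f(\theta,x)=f(\hat\theta,x)+J(x)(\theta-\hat\theta),\qquad L(\theta)=\sum_{i=1}^n\ell(\tilde f(\theta,x_i),y_i).$$
Let $\beta$ be a Lipschitz constant of $\nabla L$. A *problem* is a choice of network, weights $\hat\theta$ and dataset. Any outputs and Jacobians can occur, since the network may itself be affine in $\theta$.

**Gaussian Processes and the NTK.** The empirical NTK is $K_{x,x'}=J(x)J(x')^\top$ (Jacot et al., 2018). Fix $\gamma>0$. A GP with kernel $\gamma^2K$, conditioned on its values at the training inputs $\mathcal X$, has covariance
$$\Sigma(x,x')=\gamma^2\big(K_{x,x'}-K_{x,\mathcal X}K_{\mathcal X,\mathcal X}^\dagger K_{\mathcal X,x'}\big)=\gamma^2J(x)(I-P)J(x')^\top. \tag{1}$$
For $z\sim\mathcal N(0,\gamma^2I)$, the function $x\mapsto J(x)(I-P)z$ is thus a centered draw from this posterior.

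**Optimizers.** A NUQLS member starts at $\theta_0=\hat\theta+z$, with $v_0=0$, and follows
$$v_{t+1}=\mu v_t-(1-\mu)\eta\,g_t(\theta_t+\nu v_t),\qquad \theta_{t+1}=\theta_t+v_{t+1}, \tag{2}$$
where $0\le\nu\le\mu<1$. Heavy-ball momentum is $\nu=0$ and Nesterov momentum is $\nu=\mu$. The function $g_t$ is the unbiased estimate of $\nabla L$ from a uniformly drawn batch of size $n_b\le n$. Batches are independent of each other and of $z$. *Plain GD* means $n_b=n$ and $\mu=0$.

We call the optimizer *admissible* if, for some $\rho\ge1$,
$$\mathbb E\|g_t(\theta)\|^2\le\rho\|\nabla L(\theta)\|^2\ \text{ for all }\theta,\qquad 0<\eta<\frac{1-\mu}{\beta\rho}. \tag{3}$$
The first inequality is the strong growth condition (Schmidt and Le Roux, 2013). Full batches satisfy it with $\rho=1$ at any rank. If $J$ has full row rank, every batch size satisfies it with $\rho=(n/n_b)\lambda_{\max}/\lambda_{\min}$, using the extreme eigenvalues of $JJ^\top$. Indeed, if $r$ stacks the gradients of the losses in the outputs, then $\mathbb E\|g_t\|^2\le(n/n_b)\lambda_{\max}\|r\|^2$ and $\|\nabla L\|^2\ge\lambda_{\min}\|r\|^2$. In these two cases, (3) only asks for a small learning rate.

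**Related Works.** Appendix B compares our results with work on posterior sampling and implicit bias, and credits the techniques we borrow.

## 3 The Law of the NUQLS Ensemble

### 3.1 Motivation and High-level Overview

We call NUQLS **exact** if
$$\theta_t-\mathbb E\theta_t\longrightarrow(I-P)z\quad\text{in }L^2.$$
The centered predictions then converge to the centered GP posterior with covariance (1). Since all updates lie in the row space of $J$, exactness is equivalent to the variance of every training output tending to zero.

We compare each member with the *reference path* $\bar\theta_t$, which is plain GD with step $\eta$ started at $\hat\theta$. The curvature of the loss at a training point pulls the two runs together at that point. Without a minimizer this curvature decays, so the question is whether its sum over time is infinite.

As a heuristic, take a decreasing loss with slope $-\tau$. The smallest margin grows at a speed of about $\tau$ evaluated at that margin. A point whose margin $u$ is $\kappa$ times larger is carried along at a speed of about $\tau(u/\kappa)$, while its curvature is $|\tau'(u)|$. Its total curvature is then about $\int|\tau'(u)|/\tau(u/\kappa)\,du$. We prove that this integral decides exactness.

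### 3.2 Theoretical Analysis

All proofs are in Appendix A. We first show that the centered ensemble has a limit.

Say that $\ell$ has *polyhedral curvature* if each label $y$ has a finite set $U_y\subset\mathbb R^c$ such that, for all $f,f'$,
$$\nabla\ell(f,y)-\nabla\ell(f',y)=\sum_{u\in U_y}h_u\langle u,f-f'\rangle u$$
with weights $h_u\ge0$ that may depend on $f$ and $f'$. Two families have this property.

- *Coordinatewise* losses have the form $\ell(f,y)=\sum_{k=1}^c\phi_{y,k}(f_k)$, with nonnegative *components* $\phi_{y,k}$. They include all scalar-output losses and all one-versus-all losses.
- Cross-entropy has Hessian $\sum_{k<l}\pi_k\pi_l(e_k-e_l)(e_k-e_l)^\top$, where $\pi=\operatorname{softmax}(f)$. Integrating along a segment gives the required form.

**Lemma 3.1.** *Let $\ell$ have polyhedral curvature. For every problem and every admissible optimizer, $\theta_t-\bar\theta_t$ converges almost surely and in $L^2$ to a random vector $q$. Moreover $q=(I-P)z+Pq$, and the two terms are independent.*

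A component $\phi$ without a minimizer is strictly monotone. Let $s\in\{\pm1\}$ be the direction in which it decreases. Its *tail* is $\tau(u)=|\phi'(su)|$, which is positive, nonincreasing and Lipschitz, and tends to zero. A coordinatewise loss **passes the tail test** if, for every finite list $\tau_1,\dots,\tau_N$ of its tails and every $\kappa\ge1$,
$$\int_0^\infty\frac{|\tau_1'(u)|}{\tau_1(u/\kappa)+\dots+\tau_N(u/\kappa)}\,du=\infty. \tag{T}$$
A loss with no tails passes trivially. If all tails coincide, it suffices to take $N=1$.

**Theorem 3.2.** *Let $\ell$ be coordinatewise.*

- **(a) Full row rank.** *NUQLS is exact for every problem with $J$ of full row rank and every admissible optimizer if and only if each component has at most one minimizer and $\ell$ passes the tail test.*
- **(b) Arbitrary rank.** *NUQLS is exact for every problem and every admissible optimizer if and only if each component is strictly convex and $\ell$ passes the tail test.*

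*In the exact cases, $\theta_t-\bar\theta_t\to(I-P)z$ almost surely. If the condition in (a) fails, there is a single problem with $J$ of full row rank on which no admissible optimizer is exact.*

For losses that couple the outputs, a similar integral gives a sufficient condition. Define
$$\psi(R)=\max_i\min_{\|f\|\le R}\|\nabla\ell(f,y_i)\|,\qquad 
\omega_\epsilon(R)=\min_i\min_{\|f\|\le R,\ \|h\|=\epsilon}\langle\nabla\ell(f+h,y_i)-\nabla\ell(f,y_i),h\rangle .$$

**Proposition 3.3.** *Let each $\ell(\cdot,y_i)$ be strictly convex. Suppose that either $L$ has a minimizer, or $J$ has full row rank and*
$$\int_0^\infty\frac{\omega_\epsilon(u)}{\psi(u/\kappa)}\,du=\infty\quad\text{for all }\epsilon>0,\ \kappa\ge1 .$$
*Then, for every admissible optimizer, $\theta_t-\bar\theta_t\to(I-P)z$ almost surely and in $L^2$. In particular, NUQLS is exact.*

**Remark 3.4 (Connections to GP: Attained Minimum).** If the loss is strictly convex and $L$ has a minimizer, then $P\bar\theta_t$ tends to the unique minimizer $\theta^\ddagger$ in the row space. Hence $\theta_t\to\theta^\ddagger+(I-P)\theta_0$, which is the conclusion of Wilson et al. (2025, Theorem 3.2). Proposition 3.3 therefore contains their SGD statement, and their GD statement for losses with Lipschitz gradient.

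We now turn to cross-entropy. Let $\mathcal A$ be the set of pairs $j=(i,k)$ with $k\ne y_i$. The *margin*
$$m_j(\theta)=\tilde f_{y_i}(\theta,x_i)-\tilde f_k(\theta,x_i)=b_j+\langle a_j,\theta\rangle$$
has gradient $a_j=J(x_i)^\top(e_{y_i}-e_k)$. Let $\pi_j(\theta)$ be the softmax probability of class $k$ at $x_i$. We assume that the $a_j$ are linearly independent, which holds whenever $J$ has full row rank.

Following Soudry et al. (2018), we define the *support set* through nested max-margin problems. Start from $\mathcal S_0=\emptyset$ and $\mathcal T_0=\mathcal A$. While $\mathcal T_{k-1}\neq\emptyset$, let
$$w_k=\arg\min\big\{\|w\|:\ \langle a_j,w\rangle=0\ \ (j\in\mathcal S_{k-1}),\ \ \langle a_j,w\rangle\ge1\ \ (j\in\mathcal T_{k-1})\big\}.$$
The optimality conditions give a unique expansion $w_k=\sum_{j\in\mathcal S_{k-1}\cup\mathcal T_{k-1}}\lambda_{kj}a_j$, with $\lambda_{kj}\ge0$ on $\mathcal T_{k-1}$. Set
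$$\mathcal S_k=\mathcal S_{k-1}\cup\{j\in\mathcal T_{k-1}:\lambda_{kj}>0\},\qquad \mathcal T_k=\{j\in\mathcal T_{k-1}:\lambda_{kj}=0,\ \langle a_j,w_k\rangle=1\}.$$
Since $0<\|w_k\|^2=\sum_{j\in\mathcal T_{k-1}}\lambda_{kj}$, each stage adds an index, and the recursion ends with a set $\mathcal S$. If $\mathcal T_1=\emptyset$, this is the usual support set of the hard-margin classifier. Let $P_{\mathcal S}$ and $P_{\mathcal A}$ project onto the spans of the corresponding $a_j$.

**Theorem 3.5 (Cross-Entropy).** *Let the $a_j$ be linearly independent, and let $q$ be the limit in Lemma 3.1.*

- **(a)** *For every admissible optimizer, $q=(I-P_{\mathcal A})z+\chi$ with independent terms. The vector $\chi$ lies in $V=\operatorname{Range}(P_{\mathcal A}-P_{\mathcal S})$, and its covariance is positive definite on $V$. In particular, the variance of $m_j(\theta_t)$ tends to zero if and only if $j\in\mathcal S$.*
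- **(b)** *For plain GD,*
$$\gamma^2(I-P_{\mathcal A})\preceq\operatorname{Cov}(q)\preceq\gamma^2(I-P_{\mathcal S}).$$
*The limit of the centered training margins is jointly Gaussian if and only if $\mathcal S=\mathcal A$. The same holds for $q$.*
- **(c)** *For plain GD, put $a=\max_j\|a_j\|$ and $\varepsilon=\eta a\sum_{t\ge0}\sum_{j\notin\mathcal S}\pi_j(\bar\theta_t)$. Then $\varepsilon<\infty$ and*
$$\|q-(I-P_{\mathcal S})z\|\le\varepsilon\big(e^{2a\|P_{\mathcal A}z\|}-1\big).$$

**Remark 3.6 (Connections to GP: Cross-Entropy).** The lower bound in (b) is the NTK-GP conditioned on all training margins. This is the natural version of (1), because softmax ignores a common shift of the logits. The upper bound is the NTK-GP conditioned on the support margins alone.

The upper bound is sharp. Keep the linear model fixed and start the members at $\bar\theta_T+z$. Then $\mathcal S$ is unchanged and $\varepsilon$ becomes the tail of a convergent series. By (c), $q\to(I-P_{\mathcal S})z$ in $L^2$ as $T\to\infty$.

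**The Punchline.** Multiplying by $J(x)$ turns these results into statements about predictions.

**Corollary 3.7.** *For a loss with polyhedral curvature and an admissible optimizer, the centered NUQLS predictions converge in $L^2$ to a GP with covariance (1) plus the independent process $J(x)P(q-\mathbb Eq)$. The limiting variance is therefore never below the NTK-GP variance. For strictly convex coordinatewise losses, the two agree on every problem exactly when (T) holds.*

## 4 Examples

### 4.1 The Threshold of the Tail Test

Suppose that the loss has a single tail $\tau$, with local exponent $\alpha(u)=u|\tau'(u)|/\tau(u)$.

If $1\le\alpha(u)=o(\log\log u)$ for large $u$, then
$$\frac{\tau(u)}{\tau(u/\kappa)}=\exp\Big(-\int_{u/\kappa}^u\frac{\alpha(s)}{s}\,ds\Big)=(\log u)^{-o(1)}.$$
The integrand in (T) is at least $u^{-1}(\log u)^{-o(1)}$, so the test is passed. This covers power laws, and the loss $\phi_*(u)=\sqrt{1+u^2}-u$.

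If instead $\alpha(u)\ge\epsilon\log\log u$ for large $u$, take $\kappa=r^2$ with $\epsilon\log r>1$. For large $k$, the integral over $[r^k,r^{k+1}]$ is at most
$$\tau(r^k)/\tau(r^{k-1})\le((k-1)\log r)^{-\epsilon\log r},$$
which is summable. So the logistic and probit losses fail, as does the much heavier tail $e^{-(\log u)^{1.01}}$.

Among losses with minimizers, the Huber loss satisfies the condition in Theorem 3.2(a) but not the one in (b). The squared hinge satisfies neither.

### 4.2 Two Training Points

The logistic loss is cross-entropy with one logit fixed at zero. Take $a_1=(1,0)$ and $a_2=(\kappa,1)$ with $\kappa\ge0$, so that the covariance (1) vanishes. For $\kappa\le1$ we get $\mathcal S=\{1,2\}$, and NUQLS is exact. For $\kappa>1$ we get $\mathcal S=\{1\}$. Under plain GD, the second centered margin then has a nondegenerate, non-Gaussian limit.

### 4.3 Restoring Exactness for Cross-Entropy

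Add $\lambda\big(\phi_*(f_y)+\sum_{k\ne y}\phi_*(-f_k)\big)$ to the cross-entropy, for any $\lambda>0$. The loss still has no minimizer. However, $\omega_\epsilon(R)\ge\lambda\epsilon^2(1+(R+\epsilon)^2)^{-3/2}$ and $\psi(R)=O(R^{-2})$. By Proposition 3.3, NUQLS is exact on every problem of full row rank.

## 5 Conclusion

A minimizer is not needed for a linearized ensemble to have the NTK-GP fluctuations. For coordinatewise losses, the tail test is the exact replacement, whatever admissible optimizer is used. Under cross-entropy, training removes the initial noise completely only along the support margins.

**Limitation.** Our results are asymptotic in training time and concern logits rather than softmax probabilities. We assume globally Lipschitz gradients, whereas Wilson et al. also allow locally Lipschitz gradients for GD with adaptive steps when a minimizer exists. For general coupled losses we prove only a sufficient condition. Parts (b) and (c) of Theorem 3.5 are proved only for plain GD.

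## Appendix A. Proofs

We write $\mathbb E_z$ for expectation over the batches with $z$ fixed. Constants $C$ may change from line to line and do not depend on $t$ or $z$.

Since $\eta\beta<1$, the map $I-\eta\nabla L$ is nonexpansive, so $\|\nabla L(\bar\theta_t)\|$ is nonincreasing. The descent lemma and convexity give, for every $w$,
$$L(\bar\theta_t)-L(\bar\theta_{t+1})\ge\tfrac\eta2\|\nabla L(\bar\theta_t)\|^2,\qquad 2\eta\big(L(\bar\theta_{t+1})-L(w)\big)\le\|\bar\theta_t-w\|^2-\|\bar\theta_{t+1}-w\|^2. \tag{4}$$

### A.1 Convergence of the Centered Ensemble

Let $\zeta_t=\theta_t+\nu v_t$ and $\vartheta_t=\theta_t+\frac{\mu}{1-\mu}v_t$. By (2), $\vartheta_{t+1}=\vartheta_t-\eta g_t(\zeta_t)$. Define
$$\delta_t=\vartheta_t-\bar\theta_t,\quad d_t=\zeta_t-\bar\theta_t,\quad \Delta_t=\nabla L(\zeta_t)-\nabla L(\bar\theta_t),\quad \xi_t=g_t(\zeta_t)-\nabla L(\zeta_t).$$
The $\xi_t$ are martingale differences, and
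$$\delta_0=z,\qquad\delta_{t+1}=\delta_t-\eta\Delta_t-\eta\xi_t. \tag{5}$$
Put $D_t=\langle\Delta_t,d_t\rangle$. By convexity, each term of $L$ makes a nonnegative contribution to $D_t$. Finally, put $H(z)=L(\hat\theta+z)+L(\hat\theta)$, which is at most $C(1+\|z\|^2)$.

**Lemma A.1.** *Fix $z$ and an admissible optimizer. Almost surely, $v_t$, $\nabla L(\zeta_t)$ and $\nabla L(\bar\theta_t)$ tend to zero, the series $\sum\xi_t$ and $\sum D_t$ converge, and $\|\delta_t\|$ converges. Moreover,*
$$\mathbb E_z\|\delta_t\|^2\le\|z\|^2+CH(z),\qquad \mathbb E_z\sup_t\big(\|\delta_t\|^2+\|v_t\|^2\big)\le C(1+\|z\|^2). \tag{6}$$

*Proof.* For fixed $z$, each iterate takes finitely many values, so all finite-time expectations exist. Let $\Gamma_T=\sum_{t<T}\mathbb E_z\|\nabla L(\zeta_t)\|^2$. Convexity of the squared norm gives
$$\|v_{t+1}\|^2\le\mu\|v_t\|^2+(1-\mu)\eta^2\|g_t(\zeta_t)\|^2,$$
so $\sum_{t\le T}\mathbb E_z\|v_t\|^2\le\eta^2\rho\Gamma_T$. Since $\|\vartheta_t-\zeta_t\|\le\frac\mu{1-\mu}\|v_t\|$, smoothness gives
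$$\mathbb E_zL(\vartheta_{t+1})\le\mathbb E_z\Big[L(\vartheta_t)-\eta\Big(1-\frac{\eta\beta\rho}2\Big)\|\nabla L(\zeta_t)\|^2+\frac{\eta\beta\mu}{1-\mu}\|v_t\|\,\|\nabla L(\zeta_t)\|\Big].$$
Summing, and using Cauchy–Schwarz and (3),
$$L(\theta_0)\ge\eta\Big(1-\frac{\eta\beta\rho}2-\frac{\eta\beta\mu\sqrt\rho}{1-\mu}\Big)\Gamma_T\ge\frac{\eta(1-\mu)}2\Gamma_T .$$
Together with (4), this shows that each of the sequences $v_t$, $\xi_t$, $\nabla L(\zeta_t)$ and $\nabla L(\bar\theta_t)$ has expected sum of squared norms at most $CH(z)$. They therefore tend to zero, and the $L^2$-bounded martingale $\sum\xi_t$ converges.

Expanding (5) gives
$$\|\delta_T\|^2+2\eta\sum_{t<T}D_t=\|z\|^2+M_T+\sum_{t<T}r_t, \tag{7}$$
where
$$M_T=-2\eta\sum_{t<T}\langle\xi_t,\delta_t\rangle,\qquad r_t=\eta^2\|\Delta_t+\xi_t\|^2-2\eta\langle\Delta_t,\delta_t-d_t\rangle .$$
As $\delta_t-d_t$ is a fixed multiple of $v_t$, we have $\mathbb E_z\sum|r_t|\le CH(z)$. Taking expectations in (7) proves the first bound in (6).

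Let $X_T=\mathbb E_z\max_{t\le T}\|\delta_t\|^2$. The inequality of Davis (1970) states that a martingale started at zero satisfies $\mathbb E\max_{t\le T}|M_t|\le C\,\mathbb E(\sum_{t<T}|M_{t+1}-M_t|^2)^{1/2}$. By Cauchy–Schwarz, the right side here is at most $C\sqrt{H(z)X_T}$. Hence
$$X_T\le\|z\|^2+CH(z)+C\sqrt{H(z)X_T},$$
which gives the second bound in (6). It also shows that $M_T$ is bounded in $L^1$, so it converges almost surely. The right side of (7) then converges. As $D_t\ge0$, both $\sum D_t$ and $\|\delta_T\|$ converge. ∎

**Proof of Lemma 3.1.** Fix $z$ and a sample path on which Lemma A.1 holds. Polyhedral curvature gives a finite set $\mathcal U$ of vectors $J(x_i)^\top u$ and weights $h_{a,t}\ge0$ with
$$\Delta_t=\sum_{a\in\mathcal U}h_{a,t}\langle a,d_t\rangle a,\qquad D_t=\sum_{a\in\mathcal U}h_{a,t}\langle a,d_t\rangle^2 .$$
Let $q$ be a cluster point of the bounded sequence $\delta_t$. As $\mathcal U$ is finite, there is $\varrho>0$ such that $\|d-q\|\le2\varrho$ implies $|\langle a,q\rangle|\le2|\langle a,d\rangle|$ for all $a\in\mathcal U$. Since $\delta_t-d_t\to0$, we get $|\langle q,\Delta_t\rangle|\le2D_t$ for every large $t$ with $\|\delta_t-q\|\le\varrho$.

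Suppose that $s$ is large and $\delta_s,\dots,\delta_{t-1}$ lie within $\varrho$ of $q$. By (5),
$$\|\delta_t-q\|^2\le\|\delta_s-q\|^2+\big(\|\delta_t\|^2-\|\delta_s\|^2\big)+4\eta\sum_{k=s}^{t-1}D_k+2\eta\Big\langle q,\sum_{k=s}^{t-1}\xi_k\Big\rangle .$$
By Lemma A.1, the last three terms sum to at most some $\epsilon_s\ge0$, which is independent of $t$ and tends to zero as $s\to\infty$. We can choose large $s$ with $\|\delta_s-q\|^2+\epsilon_s$ as small as we like, and in particular below $\varrho^2$. Induction on $t$ then gives $\|\delta_t-q\|^2\le\|\delta_s-q\|^2+\epsilon_s$ for all $t\ge s$. Thus $\delta_t\to q$.

Since $v_t\to0$, both $d_t$ and $\theta_t-\bar\theta_t$ also tend to $q$. By (6) and dominated convergence, these limits hold in $L^2$, both for fixed $z$ and for Gaussian $z$.

All gradients lie in the range of $P$ and depend on $\theta$ only through $P\theta$. So $(I-P)q=(I-P)z$, while $Pq$ is a function of $Pz$ and the batches. The two are independent. ∎

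### A.2 The Speed of the Reference Path

**Lemma A.2.** *There is a constant $C_0$ such that $\|\nabla L(\bar\theta_t)\|\le4\|\nabla L(w)\|$ whenever $\|\bar\theta_t\|\ge3\|w\|+C_0$.*

*Proof.* Take $C_0=2\|\hat\theta\|+2\eta\|\nabla L(\hat\theta)\|+1$ and let $R=\|\hat\theta-w\|$. Then $\|\bar\theta_t-w\|>2R+2\eta\|\nabla L(\hat\theta)\|$. Let $s\in\{1,\dots,t\}$ be the first time with $\|\bar\theta_s-w\|>R$. The second inequality in (4) gives $L(\bar\theta_s)\le L(w)$.

Also $\|\bar\theta_s-w\|\le R+\eta\|\nabla L(\hat\theta)\|$, so $\|\bar\theta_t-\bar\theta_s\|\ge\frac12\|\bar\theta_t-w\|$. The first inequality in (4) and the monotonicity of the gradient norm give
$$L(w)-L(\bar\theta_t)\ge\tfrac12\sum_{k=s}^{t-1}\|\nabla L(\bar\theta_k)\|\,\|\bar\theta_{k+1}-\bar\theta_k\|\ge\tfrac14\|\nabla L(\bar\theta_t)\|\,\|\bar\theta_t-w\|.$$
By convexity, the left side is at most $\|\nabla L(w)\|\,\|\bar\theta_t-w\|$. ∎

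**Lemma A.3.** *Let $\sigma$ be positive and nonincreasing, with limit zero. Suppose that $s_t\to\infty$ and $|s_{t+1}-s_t|\le\sigma(s_t)$ for large $t$. For each $\lambda>0$ and all large $u$, at least $\lambda/(2\sigma(u))$ indices $t$ satisfy $s_t\in[u,u+\lambda]$.*

*Proof.* Let $k$ be the last time with $s_k<u$. It tends to infinity with $u$, and the steps tend to zero, so $s_{k+1}\in[u,u+\lambda/2]$ for large $u$. Every later step has length at most $\sigma(u)$, so passing $u+\lambda$ takes at least $\lambda/(2\sigma(u))$ steps. ∎

### A.3 Proof of Theorem 3.2

Write $L(\theta)=\sum_j\phi_j(b_j+\langle a_j,\theta\rangle)$. In this subsection the $a_j$ are the rows of $J$ up to sign. The signs are chosen so that $\phi_j'=-\tau_j$ whenever $\phi_j$ has no minimizer.

**Sufficiency.** In both (a) and (b), each $\phi_j$ either has a unique minimizer, and is then coercive, or has a tail. Let $G$ be the sum of the tails $\tau_j$ in the problem. By Lemma 3.1, it suffices to show that $Jq=0$ almost surely. Suppose that $\langle a_j,q\rangle\ne0$ for some $j$, on a path where Lemma A.1 holds.

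*Step 1: the total curvature at $j$ is finite.* Let $u_t=b_j+\langle a_j,\zeta_t\rangle$ and $\bar u_t=b_j+\langle a_j,\bar\theta_t\rangle$, so that $u_t-\bar u_t\to\langle a_j,q\rangle$. Let $\mathcal I$ be the closed interval with endpoints $0$ and $\langle a_j,q\rangle/2$. For large $t$, the set $\bar u_t+\mathcal I$ lies between $\bar u_t$ and $u_t$. Since $D_t\ge|\phi_j'(u_t)-\phi_j'(\bar u_t)|\,|u_t-\bar u_t|$ and $\sum D_t<\infty$,
$$\sum_t\int_{\bar u_t+\mathcal I}\phi_j''(u)\,du<\infty. \tag{8}$$

*Step 2: $\phi_j$ has a tail and $\bar u_t\to+\infty$.* In case (a), full row rank and Lemma A.1 give $\phi_j'(u_t)\to0$ and $\phi_j'(\bar u_t)\to0$. If $\phi_j$ had a unique minimizer, both sequences would converge to it, contradicting $\langle a_j,q\rangle\ne0$. So $\phi_j$ has a tail, and $\tau_j(\bar u_t)\to0$ forces $\bar u_t\to+\infty$.

In case (b), the function $u\mapsto\int_{u+\mathcal I}\phi_j''$ is continuous and positive, so (8) forces $|\bar u_t|\to\infty$. The claim follows because $\phi_j(\bar u_t)\le L(\hat\theta)$.

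*Step 3: there are $w_0,\bar w$ with $\|\nabla L(w_0+s\bar w)\|\le CG(s)$ for large $s$.* Let $\mathcal C$ be the cone of vectors $w$ with $\langle a_k,w\rangle=0$ for coercive $\phi_k$ and $\langle a_k,w\rangle\ge0$ for all other $k$. Let $\mathcal J$ be the set of $k$ such that $\langle a_k,w\rangle>0$ for some $w\in\mathcal C$. Summing and scaling such vectors gives $\bar w\in\mathcal C$ with $\langle a_k,\bar w\rangle\ge2$ on $\mathcal J$ and $\langle a_k,\bar w\rangle=0$ off $\mathcal J$.

Let $L_0$ be the sum of the terms of $L$ with $k\notin\mathcal J$. If $w$ is a direction of recession of $L_0$, each of these nonnegative terms is bounded along $w$. Hence $w+M\bar w\in\mathcal C$ for large $M$, and so $\langle a_k,w\rangle=0$ for all $k\notin\mathcal J$. A finite convex function that is constant along each of its directions of recession attains its minimum (Rockafellar, 1970, Theorem 27.1). Let $w_0$ minimize $L_0$. Then $\nabla L_0(w_0+s\bar w)=0$, and for large $s$ every term with $k\in\mathcal J$ has argument at least $s$. This proves the claim.

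*Step 4: contradiction.* By Step 2, $\|\bar\theta_t\|\ge\bar u_t/C\to\infty$. Apply Lemma A.2 at $w_0+s\bar w$, with $s=\|\bar\theta_t\|/(4+4\|\bar w\|)$. For large $t$, this gives
$$|\bar u_{t+1}-\bar u_t|\le CG(\bar u_t/C).$$
By Tonelli's theorem and Lemma A.3, there are $c_0,u_0>0$ and $\kappa\ge1$ such that
$$\sum_t\int_{\bar u_t+\mathcal I}\phi_j''=\int_{\mathbb R}|\tau_j'(u)|\;\#\{t:\bar u_t\in u-\mathcal I\}\,du\ge c_0\int_{u_0}^\infty\frac{|\tau_j'(u)|}{G(u/\kappa)}\,du .$$
The last integral diverges by (T), contradicting (8).

**Necessity.** In each construction, every output coordinate that we do not mention is a separate parameter.

*A component has two minimizers.* Take one point with that label and $J=I$. If the corresponding parameter starts in the interval of minimizers, it never moves. Its variance is thus bounded away from zero, and no admissible optimizer is exact.

*A component is not strictly convex.* It is then affine on some interval $[b-\epsilon,b+\epsilon]$. Take two points with that label whose corresponding outputs are $b+\theta^{(1)}$ and $b-\theta^{(1)}$. Under plain GD, $\theta^{(1)}$ never moves if it starts in $[-\epsilon,\epsilon]$. So strict convexity is necessary in (b).

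*The tail test fails.* Choose tails $\tau_1,\dots,\tau_N$, with sum $G$, and $\kappa\ge1$ such that $\int_0^\infty|\tau_1'(u)|/G(u/\kappa)\,du<\infty$. Take $N+1$ points, with labels and signs chosen so that the part of $L$ involving $\theta^{(0)},\dots,\theta^{(N)}$ is
$$\phi_1(u(\theta))+\sum_{k=1}^N\phi_k(\theta^{(k)}),\qquad u(\theta)=\theta^{(0)}+\kappa\sum_{k=1}^N\theta^{(k)},\qquad\phi_k'=-\tau_k .$$
The Jacobian is invertible. Let these $N+1$ coordinates of $\hat\theta$ be any nonnegative numbers, and set $\bar u_t=u(\bar\theta_t)$.

These coordinates increase along the reference path. Hence $0\le\bar\theta_t^{(k)}\le\bar u_t/\kappa$ for $1\le k\le N$, and
$$\bar u_{t+1}-\bar u_t\ge\eta G(\bar u_t/\kappa).$$
For $u,W\ge0$, the number of $t$ with $\bar u_t\in[u-W,u]$ is therefore at most $1+\min(W,u)/(\eta G(u/\kappa))$. It follows that
$$F(W):=\sum_t\big[\tau_1(\bar u_t)-\tau_1(\bar u_t+W)\big]\le\tau_1(0)+\frac1\eta\int_0^\infty\min(W,u)\frac{|\tau_1'(u)|}{G(u/\kappa)}\,du .$$
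By dominated convergence, $F(W)/W\to0$ as $W\to\infty$. So for each $\epsilon>0$ there is $C_\epsilon$ with $F(W)\le\epsilon W+C_\epsilon$ for all $W\ge0$.

Now take any admissible optimizer and let $W=\sup_t|u(\zeta_t)-\bar u_t|$. By (6), $\mathbb E_zW\le C(1+\|z\|)$. Coordinate $0$ of $\Delta_t$ is $\tau_1(\bar u_t)-\tau_1(u(\zeta_t))$, and its partial sums are at most $F(W)$. Take expectations in (5), let $t\to\infty$, and choose $\epsilon$ small. This gives
$$\mathbb E_zq^{(0)}\ge z^{(0)}-\eta\,\mathbb E_zF(W)\ge z^{(0)}-\tfrac12\|z\|-C .$$
The right side exceeds any given number with positive probability, so $q$ is not almost surely constant. Since $P=I$, NUQLS is not exact. ∎

### A.4 Proof of Proposition 3.3

By Lemma A.1, $\|P\delta_t\|^2=\|\delta_t\|^2-\|(I-P)z\|^2$ converges almost surely. By (6), it suffices to show that the limit is zero. Suppose that it is positive. Then there is $\epsilon>0$ such that, for each large $t$, some $i$ has $\|J(x_i)d_t\|\ge\epsilon$. Monotonicity of $\nabla\ell$ along a ray gives
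$$D_t\ge\omega_\epsilon\big(C(1+s_t)\big),\qquad s_t=\|\bar\theta_t\|.$$
The function $\omega_\epsilon$ is nonincreasing, and it is positive by strict convexity. Since $\sum D_t<\infty$, we get $s_t\to\infty$. If $L$ has a minimizer, this contradicts the nonexpansiveness of $I-\eta\nabla L$.

Otherwise $J$ has full row rank, so some $\ell(\cdot,y_i)$ has no minimizer and $\psi>0$. Also $\psi$ decreases to zero, because the losses are bounded below. By full row rank, for each $R$ there is $w$ with $\|w\|\le C(1+R)$ and $\|\nabla L(w)\|\le C\psi(R)$. Lemma A.2 gives $|s_{t+1}-s_t|\le C\psi(s_t/C)$ for large $t$. By Lemma A.3, for some $c_0,u_0>0$,
$$\sum_t\omega_\epsilon(C(1+s_t))\ge\int_0^\infty\omega_\epsilon(C(2+u))\,\#\{t:s_t\in[u,u+1]\}\,du\ge c_0\int_{u_0}^\infty\frac{\omega_\epsilon(2Cu)}{\psi(u/C)}\,du=\infty .$$
This contradicts $\sum D_t<\infty$. ∎

### A.5 Proof of Theorem 3.5

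Here $\nabla L=-\sum_{j\in\mathcal A}\pi_ja_j$. For $j=(i,k)$, the probability $\pi_j$ is $e^{-m_j}$ times the probability of the correct class at $x_i$. Along the reference path, that last probability lies in $[e^{-L(\hat\theta)},1]$.

The following lemma adapts the analysis of degenerate datasets by Soudry et al. (2018).

**Lemma A.4.** *$\sum_t\pi_j(\bar\theta_t)=\infty$ if and only if $j\in\mathcal S$.*

*Proof.* For large $t$, let $\Lambda_1=\log t$, $\Lambda_{k+1}=\log\Lambda_k$ and $r(t)=\sum_k\Lambda_k(t)w_k$. Note that $\Lambda_k'=e^{-\Lambda_1-\dots-\Lambda_k}$.

If $j$ enters $\mathcal S$ at stage $k$, then $\langle a_j,w_l\rangle$ is $1$ for $l\le k$ and $0$ for $l>k$. So $e^{-\langle a_j,r\rangle}=\Lambda_k'$, which is not summable over $t$. If $j\notin\mathcal S$, there is $k$ with $\langle a_j,w_l\rangle=1$ for $l<k$ and $\langle a_j,w_k\rangle>1$. So $e^{-\langle a_j,r\rangle}=O(\Lambda_k'e^{-\epsilon\Lambda_k})$ for some $\epsilon>0$, which is summable. It remains to show that $\bar\theta_t-r(t)$ is bounded.

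We have $r'=\sum_{j\in\mathcal S}\sigma_ja_j$, where $\sigma_j=\sum_{l\ge k}\lambda_{lj}\Lambda_l'$ and $k$ is the stage at which $j$ enters. The ratio $\sigma_j/\Lambda_k'$ is $\lambda_{kj}>0$ plus finitely many monotone functions that tend to zero. Its logarithm is thus bounded and of bounded variation for large $t$. By linear independence, the equations
$$\langle a_j,s(t)\rangle=-b_j-\log\frac{\sigma_j}{\eta\Lambda_k'}\qquad(j\in\mathcal S)$$
define a bounded function $s(t)\in\operatorname{Range}(P_{\mathcal S})$ of bounded variation.

Put $\tilde r=r+s$. Then $\eta e^{-m_j(\tilde r)}=\sigma_j$ for $j\in\mathcal S$, and $e^{-m_j(\tilde r)}$ is summable for $j\notin\mathcal S$. All these exponentials are $O(1/t)$, so $\pi_j(\tilde r)=e^{-m_j(\tilde r)}+O(t^{-2})$. Since $r(t+1)-r(t)=r'(t)+O(t^{-2})$,
$$\sum_t\big\|\tilde r(t+1)-\tilde r(t)+\eta\nabla L(\tilde r(t))\big\|<\infty .$$
Nonexpansiveness of $I-\eta\nabla L$ now shows that $\bar\theta_t-\tilde r(t)$ is bounded. ∎

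In particular, the constant $\varepsilon$ in (c) is finite. It depends only on the reference path, so we may use it for every optimizer.

**Part (a).** Gradients lie in the range of $P_{\mathcal A}$ and depend only on $P_{\mathcal A}\theta$. As in Lemma 3.1, $q=(I-P_{\mathcal A})z+\chi$ with independent terms, where $\chi=P_{\mathcal A}q$.

On almost every path, $d_t$ is bounded. Softmax probabilities therefore change by bounded factors on the segment from $\bar\theta_t$ to $\zeta_t$. For $j=(i,k)$, keep only the term of the Hessian for the classes $y_i$ and $k$ at $x_i$. This gives
$$D_t\ge c_0\,\pi_j(\bar\theta_t)\langle a_j,d_t\rangle^2, \tag{9}$$
with $c_0>0$ depending on the path. Since $\sum D_t<\infty$ and $d_t\to q$, Lemma A.4 yields $\langle a_j,q\rangle=0$ for $j\in\mathcal S$. Thus $\chi\in V$.

Suppose that $\mathcal S\ne\mathcal A$. By linear independence,
$$V_+=\{w\in V:\langle a_j,w\rangle>0\text{ for all }j\notin\mathcal S\}$$
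is a nonempty open cone in $V$. Fix a unit vector $w\in V_+$. Then $\langle w,\nabla L(\zeta_t)\rangle\le0$, so (5) gives
$$\langle w,\mathbb E_zq\rangle\ge\langle w,z\rangle-\varepsilon\quad\text{for every }z. \tag{10}$$
Let $\|z-sw\|\le1$ with $s\ge0$. Moving along $w$ decreases no margin, so $H(z)$ is bounded uniformly in $s$. By (6), $\|\mathbb E_zq\|^2\le(s+1)^2+C$. Together with (10), this gives
$$\|\mathbb E_zq-sw\|^2\le(s+1)^2+C-2s(s-1-\varepsilon)+s^2\le C(1+s).$$
Suppose that $w'\in V$ and $\langle w',q\rangle$ is almost surely constant. Then $\langle w',\mathbb E_zq\rangle$ is constant for almost every $z$. Letting $s\to\infty$ in the last bound gives $\langle w',w\rangle=0$. As $V_+$ is open in $V$, we conclude that $w'=0$. So $\operatorname{Cov}(\chi)$ is positive definite on $V$.

The statement about margins follows because $a_j$ is orthogonal to $V$ exactly when $j\in\mathcal S$.

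**Part (b).** The lower bound follows from (a). For plain GD, $q=q(z)$ is a $1$-Lipschitz function of $z$ with $q(0)=0$.

We use the Gaussian Poincaré inequality: a Lipschitz function $F$ satisfies $\operatorname{Var}F(z)\le\gamma^2\mathbb E\|\nabla F(z)\|^2$, with equality only if $F$ is affine. Both statements follow from the Hermite expansion $F=\sum_kF_k$, in which the two sides are $\sum_{k\ge1}\|F_k\|_{L^2}^2$ and $\sum_{k\ge1}k\|F_k\|_{L^2}^2$. Since $P_{\mathcal S}q=0$, the function $\langle w',q(z)\rangle$ has Lipschitz constant at most $\|(I-P_{\mathcal S})w'\|$ for every $w'$. This proves the upper bound.

If $\mathcal S=\mathcal A$, then $q=(I-P_{\mathcal A})z$ is Gaussian. Otherwise fix a unit vector $w\in V_+$, and suppose that $F(z)=\langle w,q(z)\rangle$ is Gaussian. By (10), $F(z)\ge\langle w,z\rangle-\varepsilon$, and comparing upper tails gives $\operatorname{Var}F\ge\gamma^2$. As $F$ is $1$-Lipschitz, equality holds in the Poincaré inequality, so $F$ is affine.

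The affine function $F(z)-\langle w,z\rangle$ is bounded below and vanishes at $0$, so it is identically zero. Hence $\|q(w)\|\ge F(w)=1$. However, for $z=w$ the bound (9) gives $D_0>0$. Cocoercivity, $\|\Delta_0\|^2\le\beta D_0$, then gives
$$\|q(w)\|^2\le\|w-\eta\Delta_0\|^2\le1-\eta D_0<1,$$
a contradiction. Since $w$ is a linear combination of the $a_j$, neither $q$ nor the limit of the centered training margins is Gaussian.

**Part (c).** Nonexpansiveness and $(I-P_{\mathcal A})\delta_t=(I-P_{\mathcal A})z$ give $\|P_{\mathcal A}\delta_t\|\le\|P_{\mathcal A}z\|$. The function $\log\pi_j$ is $2a$-Lipschitz and depends only on $P_{\mathcal A}\theta$. Hence
$$|\pi_j(\theta_t)-\pi_j(\bar\theta_t)|\le\pi_j(\bar\theta_t)\big(e^{2a\|P_{\mathcal A}z\|}-1\big).$$
Apply $I-P_{\mathcal S}$ to (5), sum over $t$, and use $P_{\mathcal S}q=0$:
$$q-(I-P_{\mathcal S})z=\eta\sum_t\sum_{j\notin\mathcal S}\big(\pi_j(\theta_t)-\pi_j(\bar\theta_t)\big)(I-P_{\mathcal S})a_j .$$
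The triangle inequality completes the proof. ∎

## Appendix B. Related Works: Further Details and Discussions

### B.1 Sampling by Optimization

For the squared loss, Matthews et al. (2017) obtain posterior samples by optimizing from a prior draw, and He et al. (2020) do so for infinitely wide networks. Wilson et al. (2025) treat finite linearized networks and strictly convex losses with a minimizer. Wilson et al. (2026) use a related sampler to compare full and last-layer linearizations.

Plenk et al. (2026) express the classification ensemble through the inverse of a function-space map. This requires a finite stationary point, supplied by regularization or by targets of full support. Wenger et al. (2026) analyze training a Gaussian variational family on the expected loss. Their law is Gaussian by construction, whereas Theorem 3.5 shows that separately trained members need not have a Gaussian limit.

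### B.2 Implicit Bias

The closest result without a minimizer is Theorem 4 of Soudry et al. (2018). For GD with exponential tails, on almost every binary dataset whose support vectors span the data, it identifies the limit of the iterates after a logarithmic drift is removed. This already gives the generic binary GD case of Theorem 3.5 with $\mathcal S=\mathcal A$. The nested max-margin problems and the iterated logarithms in Lemma A.4 are also their ideas. Our contribution for cross-entropy concerns the law of the ensemble, especially when $\mathcal S\ne\mathcal A$. Hsu et al. (2021) study when every point is a support vector.

Convergence in direction is known for other tails (Nacson et al., 2019a; Ji et al., 2020), for SGD (Nacson et al., 2019b), for momentum (Wang et al., 2022) and for multiclass losses (Ravi et al., 2024). Such results do not determine the bounded differences between runs, which are what an ensemble measures. To our knowledge, the test (T) and its necessity are new.

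### B.3 Techniques

The auxiliary sequence $\vartheta_t$ is standard for momentum methods (Ghadimi et al., 2015), and (7) is an almost-supermartingale argument in the manner of Robbins and Siegmund (1971). The splitting of the data in Step 3 of Appendix A.3 follows Ji and Telgarsky (2019). Bauschke et al. (2015) ask when the difference of two orbits of a nonexpansive map converges. Lemma 3.1 is a result of this kind, and its use of finitely many directions is inspired by the theory of unrestricted products of projections (Amemiya and Ando, 1965; Güntürk and Thao, 2019).
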